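# The Price of Cancellation in Decentralized Heterogeneous Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network of heterogeneous bandit agents, local reward changes can cancel in the agent average and leave the best common arm in place. Peng (2026) bounds regret with no term in the number of such changes. We ask whether they are also free for an optimal protocol, and we show that they are not. Consider $N$ agents, $K$ arms, $T$ rounds, at most $S$ decision regimes, and at most $Q$ locally stationary segments. On the worst graph of diameter at most $D$, the minimax regret is, within a factor $O(\log^2T)$,

$$
\sqrt{NKST}\;+\;NS\min\{D,(KT/S)^{1/3}\}\;+\;N\min\{\sqrt{SQ},\,S\sqrt D\}.
$$

The last term is the price of cancellation. It grows as the geometric mean of the two counts and saturates at $\sqrt D$ per agent per switch. We also determine the rate, up to logarithms, on every vertex-transitive graph. The upper bound needs no margin and no minimum regime length. The lower bound for the last term holds even when the agent-average means are constant between switches.

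## 1 Introduction

Regional servers that choose from a shared catalogue see different customers, and tastes in each region move over time. Much of this movement is offset elsewhere. Peng (2026) therefore separates the number $S_{\rm loc}$ of local changes from the number $S_{\rm dec}$ of switches of the best common arm, and gives a protocol, DRFC, whose regret bound involves only the second count.

That bound leaves open whether the *optimal* regret depends on $S_{\rm loc}$. Cancellation is a property of the whole network, and an agent can confirm it only after hearing from distant agents. Until then, a change that will cancel looks like noise shared by all of its neighbors. Pooling their samples does not remove this noise, so irrelevant changes can hide a relevant one.

**A two-clique illustration.** Join two cliques of $D^2$ agents by a path of length about $D$. Take two arms and regimes of average length $D^2$. Agents that never communicate lose order $D$ each per switch, and so do agents that wait for network-wide evidence. Our results show that the optimal loss is $\widetilde\Theta(1)$ if there are no more local changes than switches. With $J$ local changes per switch it is $\widetilde\Theta(\sqrt{\min\{J,D\}})$.

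We attain this rate with Tolled Local Deviation (TLD). The network learns a default arm from old global evidence. Clusters of nearby agents may leave the default, but their weights charge a small toll for every round spent away from it. The toll covers the cost of following local fluctuations, and it slows adaptation only while the default is out of date.

**Contributions.**

**(1) The minimax rate in both counts.** We determine the joint dependence on local changes, decision switches, and diameter (Theorem 3 and Corollary 1).

**(2) A square-root ceiling.** On every connected graph, arbitrary local changes add at most $\widetilde O(\sqrt{D})$ per agent per switch to the optimal rate for identical agents (Theorems 1 and 2(a)).

**(3) Necessity.** Zero-sum random changes force this cost whenever two constant fractions of the network are at distance of order $D$ (Theorem 2(b)).

**(4) The cost of waiting.** Protocols that use only fully flooded records pay order $D$ per agent per switch in long regimes (Proposition 1).

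We set up the model, describe a two-arm primitive, build TLD from it, and then give the lower bounds. Complete proofs are in the supplement.

## 2 Related Work

**Non-stationary bandits.** Exp3.S has regret $\widetilde O(\sqrt{KST})$ against any comparator with $S$ segments (Auer et al., 2002). Knowledge of $S$ can be removed for best-arm switches (Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023) and for oblivious adversaries (Zhang, 2026). Running Exp3.S separately at each agent gives $\widetilde O(N\sqrt{KST})$ for our benchmark. We know of no earlier worst-case bound below this under arbitrary local changes.

**Decentralized heterogeneous bandits.** The closest work is Peng (2026), from which we take the benchmark and the two counts. For monitoring period $M$, the DRFC bound includes $NKT/M+NS_{\rm dec}(M+D)$, so it is at least $N\sqrt{KS_{\rm dec}T}+NS_{\rm dec}D$. The accompanying propagation lower bound is of order $NS_{\rm dec}D\Delta$ for gaps $\Delta\le1/(8\sqrt{ND})$, hence at most $S_{\rm dec}\sqrt{ND}$. Our cancellation lower bound is larger by a factor of order $\sqrt N$.

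Cooperative bandits with common rewards have been studied in adversarial (Cesa-Bianchi et al., 2016; Bar-On and Mansour, 2019), stationary (Barnea et al., 2024), and piecewise-stationary settings (Cheng and Maghsudi, 2023). Qiu et al. (2026) settle static regret under gossip when adversarial losses are heterogeneous and each agent is charged the network average. The worst-case adversarial bounds are at least $\sqrt T$ per agent, and none of these works distinguishes the two counts.

**Learning around a default.** Almost no regret to a default, together with small regret to its alternatives, goes back to Even-Dar et al. (2008) and Kapralov and Panigrahy (2011). Our toll serves the same purpose. We also use fixed share (Herbster and Warmuth, 1998), the Exp3.P bonus (Auer et al., 2002), and interleaved copies for delayed feedback (Weinberger and Ordentlich, 2002). Our duel is related to the detours of Gan (2026), which cancel within-block covariance terms in bandits with switching costs. Counting the latest observation twice comes from optimistic online learning (Chiang et al., 2012; Rakhlin and Sridharan, 2013).

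## 3 Problem Formulation

**Reward and communication model.** A fixed connected graph $G$ links $N\ge2$ agents. It has distance $d$, diameter $D_G$, and closed balls $\mathcal N(v,r)$. In round $t$, agent $i$ chooses an arm $A_{i,t}\in[K]$ and sees its reward. This arm and reward form the *record* of $(i,t)$.

**Assumption 1 (Oblivious rewards).** The reward vectors $(X_{i,a,t})_{a\in[K]}\in[0,1]^K$ are independent across $(i,t)$ and independent of the protocol's randomness. Their means $\mu_{i,a,t}$ are fixed in advance.

**Assumption 2 (One edge per round).** The action $A_{v,t}$ is a function of the protocol's randomness and the records of the pairs $(u,s)$ with $s+\max\{1,d(u,v)\}\le t$. We call these pairs the *past* of $(v,t)$.

Our lower bounds allow shared randomness, while TLD needs only private randomness.

**Decision regimes and regret.** Let $a_t^\star$ be the maximizer of $\sum_i\mu_{i,a,t}$, assumed unique. The count $S_{\rm dec}$ is the number of rounds in which $a_t^\star$ changes, and these rounds split the horizon into *regimes*. The count $S_{\rm loc}$ is the number of rounds in which some $\mu_{i,a,t}$ changes. As in Peng (2026), each agent is scored by its own means:

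$$
R_T=\sum_{t=1}^T\sum_{i=1}^N\bigl(\mu_{i,a_t^\star,t}-\mu_{i,A_{i,t},t}\bigr).
$$

Let $\mathcal R_G(S,Q)$ be the minimax value of $\mathbb E R_T$ over instances with $S_{\rm dec}\le S-1$ and $S_{\rm loc}\le Q-1$. Protocols know $G,K,T,S,Q$. Throughout,

$$
K\ge2,\qquad 2\le S\le Q\le T,\qquad T\ge KS,\qquad L=\lfloor T/S\rfloor,\qquad J=Q/S.
$$

Taking $Q=T$ leaves local changes unrestricted.

**Definition 1 (Pooling radius).** Let $\rho_v$ be the least integer $r\ge1$ with $r^2|\mathcal N(v,r)|\ge KL$, and let $\Phi=\sum_v\rho_v$.

This radius balances the delay $r$ against the shared exploration cost $\sqrt{KL/|\mathcal N(v,r)|}$. Since $L\ge K$ and $\mathcal N(u,r)\subseteq\mathcal N(v,r+d(u,v))$,

$$
\rho_v\le L,\qquad |\rho_u-\rho_v|\le d(u,v).\tag{1}
$$

## 4 Two-Arm Duels

A cluster must freeze its weights while records travel, and it loses reward if one arm leads throughout the frozen block. A single agent can recover this loss from its own immediate feedback.

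**The duel.** Fix an agent $i$, a block $I$ with rounds numbered $1,\dots,|I|$, two possibly equal arms $a,a'$, and $0<\theta\le1/(16|I|)$. Put $\hat g_0=0$ and

$$
\beta_t=\theta\Bigl(\hat g_{t-1}+\sum_{s<t}\hat g_s\Bigr).
$$

In round $t$ the agent takes one of three options, where $X$ is the observed reward.

- With probability $(1+\beta_t)/4$, it pulls $a$ and sets $\hat g_t=4X/(1+\beta_t)$.
- With probability $(1-\beta_t)/4$, it pulls $a'$ and sets $\hat g_t=-4X/(1-\beta_t)$.
- With probability $1/2$, it makes a *probe*, specified in Section 5, and sets $\hat g_t=0$.

**Lemma 1 (Duel gain).** Let $g_t=\mu_{i,a,t}-\mu_{i,a',t}$, and let $\nu_I$ count the local changes between consecutive rounds of $I$. The expected reward from the first two options is

$$
\frac14\sum_{t\in I}(\mu_{i,a,t}+\mu_{i,a',t})+\frac\theta8\Bigl[\Bigl(\sum_{t\in I}g_t\Bigr)^2-\mathcal E\Bigr],
$$

where

$$
\mathcal E\le3|I|\,\mathbf 1\{a\ne a'\}\qquad\text{and}\qquad\mathcal E\le4\nu_I+\mathbf 1\{|I|=1\}.\tag{2}
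$$

The first bound in (2) leads to the ceiling $\sqrt{D_G}$, and the second leads to $\sqrt J$.

## 5 TLD and Its Regret Guarantee

**Lemma 2 (Clusters).** The agents can be partitioned into clusters $C$, of sizes $n_C$, with integers $B_C\ge\max\{2,\max_{u,v\in C}d(u,v)\}$ such that

$$
\sum_C\bigl(n_CB_C+\sqrt{KLn_C}\bigr)\le25\Phi.
$$

**Algorithm.** Set $H=\min\{D_G,J\}$, $\alpha=1/(2T)$, $\ell=\ln(2KT)$, and

$$
\frac1{\eta_C}=128\bigl(n_CB_C+\sqrt{KLn_C}+n_C\sqrt H\bigr),\qquad\Lambda=3\ell\sum_C\frac1{\eta_C}.\tag{3}
$$

If $D_G<J$, set $\chi=1$ and cut time into *epochs* of $D_G$ rounds. Otherwise set $\chi=0$ and use a single epoch. Cluster $C$ cuts each epoch into blocks $I_1,I_2,\dots$ of $B_C$ rounds. The last epoch, and the last block of an epoch, may be shorter.

For a distribution $p$ on arms, write $\operatorname{mix}(p)=(1-\alpha)p+\alpha\mathbf 1/K$. We drop the subscript $C$ when the cluster is fixed.

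> **Algorithm 1: Tolled Local Deviation**
>
> 1. **Defaults.** In epoch $k$, all agents use $q_k=\operatorname{mix}(q^+_{k-2})$, where $q^+_{-1}$ and $q^+_0$ are uniform.
> 2. **Cluster weights.** In block $j$, for each default $b\in[K]$, the cluster uses $p_j^b=\operatorname{mix}(p_{j-2}^{b,+})$. At each epoch start, $p_{-1}^{b,+}$ and $p_0^{b,+}$ are reset to the point mass at $b$. Put
> $$\bar p_j=\sum_bq_k(b)p_j^b,\qquad\pi_j(c)=\eta+(\tfrac12-K\eta)\,\bar p_j(c).$$
> 3. **Play.** Each agent draws $b\sim q_k$, then $a,a'$ independently from $p_j^b$, and runs the duel on $I_j$ with $\theta=8\eta n$. Each probe pulls a fresh arm drawn from $2\pi_j$.
> 4. **Cluster update.** Let $\hat m_j(c)$ be the cluster's total reward from probes of $c$ in $I_j$, divided by $\pi_j(c)$. Define the bonus, toll, and score by
> $$w_j(c)=\frac{\eta n|I_j|}{\pi_j(c)},\qquad\tau_j^b(c)=12\chi\eta n^2|I_j|\mathbf 1\{c\ne b\},\qquad z_j^b=\hat m_j+7w_j-\tau_j^b.$$
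> Set $p_j^{b,+}(c)\propto p_j^b(c)\,e^{\eta z_j^b(c)}$.
> 5. **Network update.** Let $\hat M_k$ be the sum of $\hat m_j$ over all clusters and blocks of epoch $k$. Set $q_k^+(c)\propto q_k(c)\,e^{\hat M_k(c)/(6\Lambda)}$.

A full block or epoch passes before the corresponding update is used, so the required records arrive in time.

**Theorem 1 (TLD regret).** There is an absolute constant $c_1$ such that, on every connected graph, TLD satisfies

$$
\mathbb E R_T\le c_1\log^2T\cdot S\Bigl(\Phi+N\sqrt{\min\{D_G,J\}}\Bigr).
$$

**Proof sketch.** The duels pay for the variance term of the frozen weights, and the toll pays for the duel error $\mathcal E$. In each epoch, the network therefore does essentially as well as its default and comes within $\Lambda$ of every other arm. A bad default costs about $\Lambda$ per epoch even when its true deficit is $ND_G$. The network update then cuts its weight by a constant factor relative to the best arm. The main difficulty is that clusters which abandon an arm stop measuring it accurately. Lemma 6 shows that the surplus they earn pays for the resulting variance. Supplement A has the details.

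## 6 Lower Bounds and the Minimax Rate

### 6.1 Information-Theoretic Lower Bounds

**Theorem 2 (Detection and cancellation).** Let $G$ be any connected graph.

**(a)** $\mathcal R_G(S,Q)\ge S\Phi/108$. This holds even for identical agents with $S_{\rm loc}\le S-1$.

**(b)** If $V_+$ and $V_-$ are disjoint sets of $n_0$ agents each, then

$$
\mathcal R_G(S,Q)\ge\frac{Sn_0}{36}\sqrt{\min\{d(V_+,V_-),J\}}.
$$

This holds even for noiseless rewards whose agent average is constant within each regime.

### 6.2 Minimax Rate

**Theorem 3 (The price of cancellation).** For $1\le D\le N-1$, let

$$
\mathcal B=\sqrt{NKST}+NS\min\{D,(KT/S)^{1/3}\}+N\min\{\sqrt{SQ},\,S\sqrt D\}.
$$

There are absolute constants $c_2,c_3>0$ such that

$$
c_2\,\mathcal B\le\max_{G:\ N\text{ agents},\ D_G\le D}\mathcal R_G(S,Q)\le c_3\log^2T\cdot\mathcal B.
$$

**Corollary 1 (Symmetric networks).** On every connected vertex-transitive graph, with common pooling radius $\rho$,

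$$
\mathcal R_G(S,Q)=\widetilde\Theta\Bigl(NS\bigl(\rho+\sqrt{\min\{D_G,J\}}\bigr)\Bigr),
$$

where the hidden factors are polylogarithmic in $N$ and $T$.

| Graph | Cost with identical agents | Added cost of cancellation |
|---|---|---|
| Complete graph | $1+\sqrt{KL/N}$ | $1$ |
| Ring | $(KL)^{1/3}+\sqrt{KL/N}$ | $\sqrt{\min\{J,N\}}$ |
| Equal-sided torus, fixed dimension $k$ | $(KL)^{1/(k+2)}+\sqrt{KL/N}$ | $\sqrt{\min\{J,N^{1/k}\}}$ |

*Table 1: The two terms of the minimax regret per agent per regime, up to logarithms. The first is the rate at $Q=S$, which identical agents already force.*

If $D_G\gg\rho^2$, there are three phases. Local changes are free up to $\rho^2$ per switch, cost $\sqrt J$ between $\rho^2$ and $D_G$, and cause no further harm beyond $D_G$. On a ring with $K=2$ and $N\ge L$, they raise the cost from $L^{1/3}$ to $L^{1/2}$. The latter is the rate without communication, so changes that never affect the decision can remove the entire benefit of the network.

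## 7 Flood-Gated Protocol Separation

Call a protocol *flood-gated* if its actions in round $t$ use only records that lie in the past of $(u,t)$ for every agent $u$. This is the design principle of DRFC, whose agents make identical eliminations from completed network-wide records.

**Proposition 1 (The cost of waiting).** Every flood-gated protocol has $\mathbb E R_T\ge\frac12NS\min\{L,D_G/2\}$ on some instance with identical agents and $S_{\rm loc}\le S-1$.

*Proof.* Use $S$ periods of at least $L$ rounds. In each, a fresh fair coin selects arm 1 or arm 2 to pay 1, and all other arms pay 0. Every agent is at distance at least $\lceil D_G/2\rceil$ from some other agent. The first $\min\{L,\lceil D_G/2\rceil\}$ actions of each agent in a period are therefore independent of the coin, and each loses at least $1/2$ on average. ∎

## 8 Discussion

The best common arm determines when a network must change its decision, but local changes determine how soon nearby observations reveal the need. Their cost is real, and it is at most the square root of the delay per agent per switch. Reaching that cost requires agents to act on evidence that the rest of the network has not yet seen.

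**Limitations.** (i) Theorems 1 and 2 need not match on a particular graph whose diameter comes from a few outlying agents. We conjecture that the cancellation term on a general graph is $\frac SN\sum_{u,v}\sqrt{\min\{d(u,v),J\}}$, up to logarithms. (ii) Our bounds are in expectation, on a fixed known graph, with known budgets and unrestricted messages. Peng's bounds hold with high probability and allow time-varying graphs. (iii) We have not optimized the logarithms.

---

# Supplementary Material

Part A proves the upper bound, Part B the lower bounds, and Part C the minimax rates.

## A. Proof Details

We repeatedly use $e^x\le1+x+x^2$ for $x\le1$. The parameter choices give

$$
\eta nB,\ \ \eta\sqrt{KLn},\ \ \eta n\sqrt H,\ \ K\eta\ \le\ \frac1{128},\qquad
\pi_j\ge\max\{\eta,\bar p_j/4\}.\tag{4}
$$

Also $\alpha/K=e^{-\ell}$, $\ell\ge1$, $\ln\frac1{1-\alpha}\le\frac1T$, and $T\le2SL$.

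### A.1 Clusters

*Proof of Lemma 2.* For $r=1,2,4,\dots$, let $V_r=\{v:r/2<\rho_v\le r\}$. Choose a maximal set $Z_r\subseteq V_r$ with pairwise distances greater than $4r$. Assign each agent of $V_r$ to a center in $Z_r$ within distance $4r$, and give the resulting clusters $B_C=8r$.

We have $\sum_rr|V_r|\le2\Phi$ and $\sqrt{KLn}\le\frac12(nr+KL/r)$. Hence

$$
\sum_C\bigl(n_CB_C+\sqrt{KLn_C}\bigr)\le17\Phi+\frac12\sum_r\frac{|Z_r|KL}{r}.
$$

Fix $z\in Z_r$ and start at $u=z$. While some $v\in\mathcal N(u,\rho_u)$ has $\rho_v<\rho_u/2$, move to $v$. The radii decrease geometrically, so the final $u$ satisfies $\mathcal N(u,\rho_u)\subseteq\mathcal N(z,2r)$. By the stopping rule and (1), every $v\in\mathcal N(u,\rho_u)$ has $\rho_u/2\le\rho_v\le2r$. Therefore

$$
KL\le\rho_u^2|\mathcal N(u,\rho_u)|\le4\sum_{v\in\mathcal N(z,2r):\ \rho_v\le2r}\rho_v^2.
$$

For fixed $r$, the balls $\mathcal N(z,2r)$ are disjoint. Summing over dyadic $r$ gives

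$$
\sum_r\frac{|Z_r|KL}{r}\le4\sum_v\rho_v^2\sum_{r\ge\rho_v/2}\frac1r\le16\Phi.\qquad∎
$$

### A.2 Duels

*Proof of Lemma 1.* By induction, $|\beta_t|\le8\theta t\le1/2$ and $|\hat g_t|\le8$, so the duel is well defined. The conditional mean of $\hat g_t$ is $g_t$. Thus $\mathbb E\beta_t=\theta(g_{t-1}+\sum_{s<t}g_s)$, with $g_0=0$.

The expected reward from the first two options in round $t$ is $\frac14(\mu_{i,a,t}+\mu_{i,a',t})+\frac14g_t\mathbb E\beta_t$. Summing gives the stated formula with

$$
\mathcal E=\sum_tg_t^2-2\sum_{t\ge2}g_tg_{t-1}.
$$

The first bound in (2) follows from $|g_t|\le\mathbf 1\{a\ne a'\}$. If $|I|=1$, then $\mathcal E\le1$. Otherwise $\sum_tg_t^2\le\sum_{t\ge2}(g_t^2+g_{t-1}^2)$, so $\mathcal E\le\sum_{t\ge2}(g_t-g_{t-1})^2\le4\nu_I$. ∎

### A.3 Time-Varying Concentration

For a block of cluster $C$, define

$$
m_j(c)=\sum_{i\in C}\sum_{t\in I_j}\mu_{i,c,t},\qquad
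y_j^b=\frac1\eta\ln\frac{\sum_cp_j^b(c)e^{\eta z_j^b(c)}}{1-\alpha}.
$$

Let $M_k(c)$, $W_k(c)$, and $Y_k(b)$ be the sums of $m_j(c)$, $w_j(c)$, and $y_j^b$ over all clusters and blocks of epoch $k$. We call $Y_k(b)$ the *potential* of default $b$. When an epoch is fixed, we omit $k$ and condition on the history before it.

**Lemma 3 (Probe estimates).** Conditionally on the history before a block,

$$
\mathbb E\exp\bigl(\pm\eta(\hat m_j(c)-m_j(c))\bigr)\le\exp(\eta w_j(c)).\tag{5}
$$

In each epoch, $\mathbb E\hat M(c)=M(c)$ and $\operatorname{Var}\hat M(c)\le\Lambda\,\mathbb EW(c)$. Moreover,

$$
\zeta:=\frac1\Lambda\max_c\bigl(|\hat M(c)-M(c)|-W(c)-\Lambda\bigr)_+\quad\text{satisfies}\quad\mathbb E\zeta\le\frac1T.
$$

*Proof.* Agent $i$ contributes $U=X_{i,c,t}\mathbf 1\{i\text{ probes }c\}/\pi_j(c)$ in round $t$. Given the earlier rounds, these contributions are independent across agents. They satisfy $\mathbb EU=\mu_{i,c,t}$, $\mathbb EU^2\le1/\pi_j(c)$, and $0\le\eta U\le1$. Hence

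$$
\mathbb Ee^{\pm\eta U}\le\exp\bigl(\pm\eta\mu_{i,c,t}+\eta^2/\pi_j(c)\bigr),
$$

and successive conditioning gives (5).

The centered contributions are orthogonal. A block therefore adds at most $\mathbb Ew_j(c)/\eta\le\Lambda\,\mathbb Ew_j(c)$ to the variance.

Let $\xi_C(c)$ and $W_C(c)$ be the epoch totals of $\hat m_j(c)-m_j(c)$ and $w_j(c)$ in cluster $C$. Iterating (5) gives $\mathbb E\exp(\pm\eta_C\xi_C(c)-\eta_CW_C(c))\le1$. Since $\Lambda\ge\sum_C\ell/\eta_C$ and $x_+\le e^x$,

$$
\Lambda\,\mathbb E\zeta\le\sum_{c,C,\pm}\frac1{\eta_C}\mathbb E\exp\bigl(\pm\eta_C\xi_C(c)-\eta_CW_C(c)-\ell\bigr)\le2Ke^{-\ell}\Lambda=\frac\Lambda T.\qquad∎
$$

### A.4 Rewards and Potentials

**Lemma 4 (Reward accounting).** The total expected reward of TLD is at least $\sum_k\mathbb E\langle q_k,Y_k\rangle-S\Lambda$.

*Proof.* Fix a cluster and a block $I$. Condition on the history before the block and omit $j$ and $k$.

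*Step 1: the potential.* Fix $b$ and write $p=p^b$, $\tau=\tau^b$, and $u=m-\langle p,m\rangle+8w-\tau$. Both $m$ and $w$ take values in $[0,nB]$, so $\eta u\le9/128$. Jensen's inequality and (5) give

$$
\mathbb Ey^b-\frac1{\eta T}\le\langle p,m\rangle+\frac1\eta\ln\langle p,e^{\eta u}\rangle\le\langle p,m\rangle+\langle p,u\rangle+\eta\langle p,u^2\rangle.
$$

We have $u^2\le2(m-\langle p,m\rangle)^2+128w^2+2\tau^2$. By (4), $128\eta w\le1$ and $2\eta\tau\le1/2$. Thus

$$
\mathbb Ey^b\le\langle p,m\rangle+2\eta\operatorname{Var}_p(m)+9\langle p,w\rangle-\tfrac12\langle p,\tau\rangle+\frac1{\eta T}.\tag{6}
$$

*Step 2: the reward.* The probes earn $\langle\pi,m\rangle\ge\frac12\langle\bar p,m\rangle-K\eta n|I|$ in expectation.

For the duels, let $m^i(c)=\sum_{t\in I}\mu_{i,c,t}$. When $a,a'$ are drawn from $p^b$, the square in Lemma 1 has mean $2\operatorname{Var}_{p^b}(m^i)$. Also $\theta/8=\eta n$, and Cauchy–Schwarz gives $n\sum_{i\in C}\operatorname{Var}_{p^b}(m^i)\ge\operatorname{Var}_{p^b}(m)$. The cluster's expected reward in the block is therefore at least

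$$
\sum_bq(b)\Bigl[\langle p^b,m\rangle+2\eta\operatorname{Var}_{p^b}(m)-E^b\Bigr]-K\eta n|I|,\tag{7}
$$

where $E^b=\eta n\sum_{i\in C}\mathbb E_{a,a'\sim p^b}\,\mathcal E_i$ and $\mathcal E_i$ is agent $i$'s duel error.

*Step 3: the duel error.* Suppose $\chi=1$. Since $\mathbb P(a\ne a')\le2(1-p^b(b))$, the first bound in (2) gives

$$
E^b\le6\eta n^2|I|(1-p^b(b))=\tfrac12\langle p^b,\tau^b\rangle.
$$

If $\chi=0$, the second bound gives $E^b\le\eta n^2(4\nu_I+\mathbf 1\{|I|=1\})$.

*Step 4: summation.* By (4), $\langle\bar p,w\rangle\le4K\eta n|I|$. Comparing (6) with (7), the expected reward falls short of $\sum_bq(b)\mathbb Ey^b$ by at most

$$
37K\eta n|I|+\frac1{\eta T}+(1-\chi)\eta n^2\bigl(4\nu_I+\mathbf 1\{|I|=1\}\bigr).
$$

Over all blocks of the cluster, the first term totals at most $74SKLn\eta\le S/\eta$, and the second at most $1/\eta$. If $\chi=0$, then $H=J$ and at most one block has length one, so the third totals at most $4SJ\eta n^2\le S/\eta$. Finally, $\sum_C3S/\eta_C\le S\Lambda$. ∎

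### A.5 Tracking Within an Epoch

Let $M_k^\star$ be the sum of $\mu_{i,a_t^\star,t}$ over all agents and all rounds of epoch $k$.

**Lemma 5 (Cost of a wrong default).** In every epoch, for all arms $b,c$ and every realization,

$$
Y(b)\ge\hat M(b)+7W(b),\qquad Y(b)\ge\hat M(c)+7W(c)-\Lambda.\tag{8}
$$

If the best common arm switches $s$ times between rounds of the epoch, then

$$
M^\star-\mathbb EY(b)\le(1+s)\Lambda.\tag{9}
$$

*Proof.* Fix a cluster and any arms $c_1,c_2,\dots$, one per block. Set $c_{-1}=c_0=b$. Mixing ensures

$$
p_j^b(c_j)\ge(1-\alpha)\,p_{j-2}^{b,+}(c_{j-2})\,e^{-\ell\mathbf 1\{c_j\ne c_{j-2}\}}.
$$

By the update rule,

$$
\ln p_j^{b,+}(c_j)-\ln p_{j-2}^{b,+}(c_{j-2})\ge\eta\bigl(z_j^b(c_j)-y_j^b\bigr)-\ell\mathbf 1\{c_j\ne c_{j-2}\}.
$$

Along each parity, the left side telescopes to a nonpositive number. Hence

$$
\sum_jy_j^b\ge\sum_jz_j^b(c_j)-\frac\ell\eta\,\#\{j:c_j\ne c_{j-2}\}.\tag{10}
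$$

The tolls along any sequence total at most $12\chi\eta n^2D_G\le1/\eta$, because $\chi=1$ implies $H=D_G$. The constant sequence $b$ pays no toll and no switching charge. The constant sequence $c$ pays at most $(1+2\ell)/\eta$ in all. Summing over clusters proves (8).

For (9), let $c_j$ be the best common arm in the first round of $I_j$. The count in (10) is then at most $2+2s$. This deterministic sequence differs from $a_t^\star$ in at most $s$ blocks, which changes the cluster's comparator reward by at most $snB\le s/\eta$. Take expectations and drop the nonnegative bonuses. The cluster's shortfall is at most $(1+s)(2\ell+1)/\eta$, and summing gives (9). ∎

### A.6 Epochs Inside a Regime

The next lemma is the only place where we use that $a_t^\star$ maximizes the agent average.

**Lemma 6 (Regret forces progress).** Suppose an epoch lies in one regime, with best arm $a^\star$. Then

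$$
M(a^\star)-\mathbb E\langle q,Y\rangle\le12\Lambda\,\mathbb E\ln\frac{q^+(a^\star)}{q(a^\star)}+\frac{7\Lambda}T.
$$

*Proof.* Introduce the normalized quantities

$$
x_c=\frac{\hat M(c)-M(a^\star)}\Lambda,\quad
\Delta_c=\frac{M(a^\star)-M(c)}\Lambda\ge0,\quad
\omega_c=\frac{W(c)}\Lambda,\quad
f_b=\frac{Y(b)-M(a^\star)}\Lambda+7\zeta.
$$

By Lemma 3, $\mathbb Ex_c=-\Delta_c$ and $\operatorname{Var}x_c\le\mathbb E\omega_c$. By the definition of $\zeta$, $|x_c+\Delta_c|\le\omega_c+1+\zeta$. Consequently

$$
x_c+7\omega_c+7\zeta\ge8x_c+7(\Delta_c-1),\qquad x_{a^\star}+7\omega_{a^\star}+7\zeta\ge-1.
$$

Write $x_{\max}=\max_cx_c$. Combining these inequalities with (8) gives

$$
f_b\ge x_b+7\omega_b,\qquad f_b\ge8x_b+7(\Delta_b-1),\qquad f_b\ge8x_{\max}-8,\qquad f_b\ge-2.\tag{11}
$$

Let $o=(x_{\max}-6)_+$ and $\varphi(x)=6(e^{\min\{x/6,1\}}-1)$. We claim that, for every $b$,

$$
\mathbb Ef_b\ge2\,\mathbb E[o+\varphi(x_b)].\tag{12}
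$$

*Case 1: $\Delta_b\le3$.* The first and third inequalities in (11) give $f_b-x_b\ge7\max\{\omega_b,o\}\ge\omega_b+2o$. Since $\varphi(x)\le x+x^2/6$ for all real $x$,

$$
2\,\mathbb E\varphi(x_b)\le-2\Delta_b+\frac{\Delta_b^2+\mathbb E\omega_b}3\le-\Delta_b+\mathbb E\omega_b.
$$

Together these prove (12).

*Case 2: $\Delta_b>3$.* The last three inequalities in (11) give

$$
f_b+2\ge8\max\{o,(x_b+2)_+\}\ge2o+6(x_b+2)_+.
$$

The function $\varphi$ is nondecreasing and 3-Lipschitz, and $\varphi(-2)\le-1$. Thus $2\varphi(x_b)\le-2+6(x_b+2)_+$, and (12) holds for every realization.

*Conclusion.* Using $x_b\le o+\min\{x_b,6\}$ and $\ln z\le z-1$,

$$
x_{a^\star}-6\ln\frac{q^+(a^\star)}{q(a^\star)}=6\ln\sum_bq(b)e^{x_b/6}\le o+\sum_bq(b)\varphi(x_b).
$$

Take expectations, and use (12) and $\mathbb Ex_{a^\star}=0$. This gives

$$
\sum_bq(b)\,\mathbb Ef_b\ge-12\,\mathbb E\ln\frac{q^+(a^\star)}{q(a^\star)}.
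$$

The lemma follows from $\mathbb E\zeta\le1/T$. ∎

### A.7 Dynamic Regret

*Proof of Theorem 1.* Lemma 4 gives

$$
\mathbb ER_T\le S\Lambda+\sum_k\bigl(M_k^\star-\mathbb E\langle q_k,Y_k\rangle\bigr).
$$

If $\chi=0$, there is one epoch, and (9) bounds its term by $S\Lambda$.

Suppose $\chi=1$. By (9), the epochs containing a switch contribute at most $2S\Lambda$ in total. Group the other epochs by regime and parity. This produces at most $2S$ chains of the form $k,k+2,\dots,k'$.

At the start of a chain, $q_k(a^\star)\ge e^{-\ell}$. Along it, $q_{j+2}(a^\star)\ge(1-\alpha)q_j^+(a^\star)$. Hence, for every realization,

$$
\sum_{j\text{ in the chain}}\ln\frac{q_j^+(a^\star)}{q_j(a^\star)}\le\ell+T\ln\frac1{1-\alpha}\le\ell+1.
$$

By Lemma 6, these epochs contribute at most $24S\Lambda(\ell+1)+7\Lambda$.

In both cases $\mathbb ER_T=O(S\Lambda\ell)$. Lemma 2 and (3) give $\Lambda\le384\ell(25\Phi+N\sqrt H)$, and $\ell=O(\log T)$ because $K\le T$. ∎

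## B. Information-Theoretic Lower Bounds

In both parts we draw the instance at random before play, and rewards equal their means. A lower bound on the average regret then holds for some fixed instance. By the triangle inequality, the past of $(v,t)$ contains the past of each of its members.

### B.1 Detection Cost

This argument adapts the hidden-change construction of Garivier and Moulines (2011) to a network.

**Construction.** Use $P=\lfloor S/2\rfloor\ge S/3$ independent periods of $2L$ rounds. Any remaining rounds repeat the last reward vector. All agents are identical. By default, arm 1 pays $1/2$ and the other arms pay 0.

With probability $8/9$, a period is *quiet* and keeps these rewards. Otherwise, draw $(a,t_0)$ uniformly from $\{2,\dots,K\}\times[L]$, and let arm $a$ pay 1 from round $t_0$ of the period to its end. There are at most $2P-1\le S-1$ changes, and every regret summand is nonnegative.

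**Indistinguishability.** Condition on the protocol's randomness and the earlier periods. In the quiet run, let $e_u$ count agent $u$'s pulls of arms other than 1. The quiet regret is $e/2$, where $e=\sum_ue_u$.

Put $r_v=\lceil\rho_v/2\rceil\le L$. Call $(a,t_0)$ *hidden from $v$* if, in the quiet run, no agent $u$ with $d(u,v)<r_v$ pulls $a$ during $[t_0,t_0+r_v-1]$. In that case, induction on time shows that the quiet and changed runs have the same records throughout the past of $(v,t_0+r_v-1)$. Agent $v$ therefore avoids $a$ during this interval and loses at least $r_v/2$.

One pull exposes at most $r_v$ pairs $(a,t_0)$ to $v$. The average regret in a changed period is thus at least

$$
\frac12\sum_vr_v-\frac1{2(K-1)L}\sum_ue_u\sum_{v:\,d(u,v)<r_v}r_v^2.\tag{13}
$$

**Aggregation.** If $d(u,v)<r_v$, then (1) gives $\rho_u\ge\rho_v-r_v+1\ge r_v$. The inner sum in (13) is therefore at most $\rho_u^2|\mathcal N(u,\rho_u-1)|$. This is at most $4KL$, by minimality of $\rho_u$ when $\rho_u\ge2$ and directly when $\rho_u=1$.

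Hence (13) is at least $\Phi/4-4e$. The expected regret of a period is at least

$$
\frac89\cdot\frac e2+\frac19\Bigl(\frac\Phi4-4e\Bigr)=\frac\Phi{36}.
$$

Summing over periods proves Theorem 2(a). ∎

### B.2 Cancellation Cost

The construction uses zero-sum masks, as in secure aggregation (Bonawitz et al., 2017).

**Construction.** Let $h=\lfloor\min\{d(V_+,V_-),J\}\rfloor$, so that $1\le h\le L$, and let $\varepsilon=1/(4\pi\sqrt h)$. Split the horizon into $S$ independent periods of at least $L$ rounds, and number rounds within each period.

In each period, draw a uniform sign $\sigma$. Independently draw i.i.d. variables $Z_1,\dots,Z_{h-1}$ with density $\psi^2$, where

$$
\psi(z)=\sqrt2\cos(\pi z)\,\mathbf 1\{|z|\le1/2\}.
$$

Set $Z_t=0$ for $t\ge h$, and define

$$
g_{v,t}=\begin{cases}\sigma\varepsilon+Z_t,&v\in V_+,\\ \sigma\varepsilon-Z_t,&v\in V_-,\\ 0,&\text{otherwise},\end{cases}
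\qquad\mu_{v,1,t}=\frac{1+g_{v,t}}2,\qquad\mu_{v,2,t}=\frac{1-g_{v,t}}2.
$$

All other arms pay 0. The masks cancel exactly, so the agent averages are constant in a period and $\sigma$ determines the unique best arm. There are at most $S$ regimes and at most $Sh\le Q$ stationary segments.

**Regret extraction.** The mask $Z_t$ has mean zero and is independent of $(\sigma,A_{v,t})$. It therefore drops out of the expected regret in round $t$. Every agent's expected regret in every round is nonnegative, and for $v\in V_+\cup V_-$ it is at least $\varepsilon\,\mathbb P(A_{v,t}\ne a_t^\star)$.

**Indistinguishability.** Take $v\in V_+$ and $t\le h$. The past of $(v,t)$ contains no record of $V_-$ from this period. Given the protocol's randomness and the earlier periods, $A_{v,t}$ is thus a function of $(\sigma\varepsilon+Z_s)_{s<t}$. Let $F_+$ and $F_-$ be the densities of this vector under the two signs.

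The function $\psi$ is absolutely continuous with $\|\psi'\|_2=\pi$, so $\|\psi(\cdot-\varepsilon)-\psi(\cdot+\varepsilon)\|_2\le2\pi\varepsilon$. Squared Hellinger distance is subadditive over products. Hence

$$
\operatorname{TV}(F_+,F_-)\le\bigl\|\sqrt{F_+}-\sqrt{F_-}\bigr\|_2\le2\pi\varepsilon\sqrt h=\frac12.
$$

It follows that $\mathbb P(A_{v,t}\ne a_t^\star)\ge1/4$. The same holds on $V_-$ by symmetry.

**Aggregation.** The expected regret is at least

$$
S\cdot2n_0\cdot\frac{h\varepsilon}4=\frac{Sn_0\sqrt h}{8\pi}.
$$

Since $h\ge\frac12\min\{d(V_+,V_-),J\}$ and $8\pi\sqrt2<36$, Theorem 2(b) follows. ∎

## C. Minimax Rates

### C.1 Proof of Theorem 3

*Upper side.* In a connected graph of diameter at most $D$, we have $|\mathcal N(v,r)|\ge\min\{r+1,N\}$, and $|\mathcal N(v,r)|=N$ for $r\ge D$. Therefore

$$
\rho_v\le\Bigl\lceil\max\bigl\{\sqrt{KL/N},\ \min\{D,(KL)^{1/3}\}\bigr\}\Bigr\rceil.
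$$

Substitute this in Theorem 1 and use $S\sqrt{\min\{D,J\}}=\min\{S\sqrt D,\sqrt{SQ}\}$.

*Lower side.* It suffices to obtain each of the three terms on one graph. Every graph has $\rho_v\ge\max\{1,\sqrt{KL/N}\}$. Theorem 2(a) thus gives the first term, and it gives all three when $D=1$.

For $D\ge2$, let $k=\lfloor D/2\rfloor\ge D/3$ and $f=\lfloor(N-1)/k\rfloor\ge2$. Attach $f$ paths of $k$ agents to a hub, and put any remaining agents on one shorter path. The diameter is at most $D$, and $fk\ge2N/3$.

Call an agent *outer* if it lies on a full path at depth greater than $k/2$. There are at least $N/3$ outer agents. For each of them, $|\mathcal N(v,r)|\le3r$ when $1\le r\le k/2$, so

$$
\rho_v\ge\min\{k/2,(KL/3)^{1/3}\}.
$$

Theorem 2(a) now gives the second term.

Let $V_+$ and $V_-$ be the outer agents of two disjoint groups of $\lfloor f/2\rfloor$ full paths. They have equal size, at least $N/9$, and their distance exceeds $D/3$. Theorem 2(b) gives the third term. ∎

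### C.2 Proof of Corollary 1

By Theorems 1 and 2, it suffices to find two sets of at least $N/4$ agents at distance at least $D_G/(8\ln N)$. We use region growing (Leighton and Rao, 1999).

Balls of radius less than $D_G/2$ around the endpoints of a diameter are disjoint. By transitivity, every ball of such a radius has at most $N/2$ agents.

Put $h=\lfloor D_G/(8\ln N)\rfloor$ and start with $U=[N]$. While $U$ is nonempty, choose $v\in U$ and the least $k\ge0$ with

$$
|U\cap\mathcal N(v,(k+1)h)|\le\tfrac43\,|U\cap\mathcal N(v,kh)|.
$$

Declare $U\cap\mathcal N(v,kh)$ a *core*, and delete $\mathcal N(v,(k+1)h)$ from $U$.

Since $(4/3)^k\le N$, we have $k<4\ln N$ and $kh<D_G/2$. Each core therefore has at most $N/2$ agents. Together the cores contain at least $3N/4$ agents, and distinct cores are at distance at least $h+1>D_G/(8\ln N)$.

Collect cores in decreasing order of size until they contain at least $N/4$ agents. The collection then has at most $N/2$ agents, so the remaining cores contain at least $N/4$. Trimming the two sets to equal size completes the proof. ∎
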